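\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SD}{X_{\mathrm{sp}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Saddle}{Saddle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}

\title{Saddle-point dynamics: short proofs of the\\ asymptotic stability of saddle points}
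\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the principal stability criteria of Cherukuri, Gharesifard, and Cort\'es for saddle-point dynamics. For strictly convex-concave functions, we add to the saddle function increasing multiples of the squared distance to a saddle point. The resulting inequality produces an equilibrium in the closure of the trajectory, and convergence follows. The argument needs no invariance principle and no regularity beyond continuity of the gradient. It covers the local, global, and convex-linear statements together. For the linearization criterion, we show directly that the distance to a manifold of equilibria of a piecewise smooth vector field decays exponentially. This dispenses with the reduction to normal form and lowers the required smoothness from piecewise $\cC^2$ to piecewise $\cC^1$.
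\end{abstract}

\section{Introduction}\label{sec:intro}

The convergence of a gradient flow is usually proved by following the value of the function that generates it. Under saddle-point dynamics, which descends in one variable and ascends in the other, this value is not monotone. The standard analysis therefore follows the distance to a saddle point and then appeals to an invariance principle. Cherukuri, Gharesifard, and Cort\'es~\cite{CGC} proved in this way that strict convexity-concavity makes the saddle points asymptotically stable, with every nearby trajectory converging to one of them. For functions that are not convex-concave, they gave a criterion based on linearization along a manifold of saddle points. Our purpose is to obtain both results, at full strength, by simpler means.

\subsubsection*{Literature review}

Saddle-point dynamics goes back to~\cite{Kose,AHU}. For convex-concave functions, the works~\cite{FP,CGC,CMLC} establish convergence by LaSalle-type arguments, and~\cite{Goebel} treats nonsmooth functions through maximal monotone mappings. The shortest proof we know under strict convexity-concavity is that of You and Mallada~\cite[Theorem~1 and Proposition~2]{YM}, see also~\cite{YLM}. It concerns the global statement and also rests on the LaSalle Invariance Principle. The idea of supplementing a weak Lyapunov function with an auxiliary function is due to Matrosov~\cite{Matrosov}, see~\cite{AP,Saoud} for later developments. Our first proof is an instance of this idea.

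For smooth vector fields, the linearization criterion for a manifold of equilibria is classical. Pr\"uss, Simonett, and Zacher~\cite[Theorem~2.1]{PSZ} prove it for $\cC^1$ nonlinearities, in infinite dimensions and without center manifolds, by flattening the manifold and estimating the remainders of the resulting normal form. The proof in~\cite{CGC}, the only one we know for the piecewise smooth criterion, carries out this reduction on each patch. The distance to the equilibrium set serves as a Lyapunov function in~\cite[Proposition~5.5]{CGC}, under different hypotheses, and in~\cite[Section~3]{FGJ} for smooth gradient flows. The work~\cite{BB10} develops the use of arc length to prove stability and convergence. Our second proof borrows these last two ideas.

\subsubsection*{Statement of contributions}

Our first contribution is a proof of the convex-concave criteria in which the auxiliary function is the saddle function itself. One inequality, \eqref{eq:key} below, replaces both the invariance principle and the analysis of the largest invariant set. Our second contribution is a proof of the linearization criterion that compares the vector field at a point with its value at a nearest equilibrium, along the segment joining the two. It uses no nonlinear change of coordinates and no Taylor remainders. It thereby also avoids a remainder estimate in~\cite{CGC} that, as we show by example, can fail. Both proofs use only calculus, compactness, and the existence and continuation of solutions.

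\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:problem} identifies the results to be proved. The two proofs occupy Sections~\ref{sec:cc} and~\ref{sec:general}, and Section~\ref{sec:conclusions} closes the discussion. The appendix contains a mean value inequality and an example concerning the definition of stability.

\section{Preliminaries}\label{sec:prelim}

This section collects the definitions used in the statements.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\cl$ for closure. For symmetric matrices, $\succ 0$ and $\prec 0$ denote positive and negative definiteness. Submanifolds are embedded, without boundary, and of class $\cC^1$.

A continuous map $f:\R^n\to\R^n$ is \emph{piecewise $\cC^k$} if there are finitely many disjoint open \emph{patches} $\cD_i$, whose closures cover $\R^n$, such that $f$ agrees on $\cl(\cD_i)$ with a $\cC^k$ map $f_i$ defined on a neighborhood of $\cl(\cD_i)$. Its set of \emph{limiting Jacobians} at $x$ is
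\[
  \cA_f(x)=\Bigl\{\lim_{j\to\infty}Df(x_j)\;\Big|\;x_j\to x,\ f\text{ is differentiable at each }x_j\Bigr\}.
\]
The lower right Dini derivative of a real function $\varphi$ is
\[
  D_+\varphi(s)=\liminf_{\sigma\downarrow s}\frac{\varphi(\sigma)-\varphi(s)}{\sigma-s}.
\]

\subsection{Stability notions}

A \emph{trajectory} of a continuous vector field is any solution, taken on its maximal forward interval. A trajectory that stays in a compact set is defined on $[0,\infty)$. We do not assume uniqueness of solutions.

A set $\cS$ of equilibria is \emph{pointwise asymptotically stable} if each of its points is Lyapunov stable and has a neighborhood from which every trajectory converges to a point of $\cS$. The property is \emph{global} if all trajectories converge to points of $\cS$. Taking unions of such neighborhoods shows that every neighborhood of $\cS$ contains a second one from which trajectories remain in the first and converge to points of $\cS$. Thus $\cS$ is locally asymptotically stable with convergence to a point, which is the conclusion stated in~\cite{CGC}. For noncompact $\cS$, the neighborhoods cannot in general be taken of uniform width, cf.\ Example~\ref{ex:tube}.

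\subsection{Saddle points}

Let $F:\R^n\times\R^m\to\R$ be $\cC^1$ and write $w=(x,z)$. A point $w_*=(x_*,z_*)$ is a \emph{saddle point} if
\begin{equation}\label{eq:saddle}
  F(x_*,z)\le F(x_*,z_*)\le F(x,z_*)
\end{equation}
for all $x$ near $x_*$ and $z$ near $z_*$. The set of saddle points is $\Saddle(F)$, and its elements are critical points of $F$. An \emph{isolated path connected component} of $\Saddle(F)$ is a path connected subset having a neighborhood that contains no other saddle points.

Let $\cU=\cU_x\times\cU_z$ be a product of open convex sets. We call $F$ \emph{convex-concave on $\cU$} if, on this set, it is convex in $x$ for each $z$ and concave in $z$ for each $x$. It is \emph{locally convex-concave} at $\bar w=(\bar x,\bar z)$ if this holds for some $\cU\ni\bar w$. It is \emph{locally strictly} so if, in addition, $F(\cdot,\bar z)$ is strictly convex near $\bar x$ or $F(\bar x,\cdot)$ is strictly concave near $\bar z$. A local property holds on a set if it holds at each of its points. The function is \emph{globally convex-concave} if one can take $\cU=\R^n\times\R^m$. It is \emph{globally strictly} so if, moreover, for each $\bar w$, either $F(\cdot,\bar z)$ is strictly convex or $F(\bar x,\cdot)$ is strictly concave. Finally, $F$ is \emph{linear in $z$} if $\nabla_zF$ does not depend on $z$.

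\section{Problem statement}\label{sec:problem}

Let $F$ be $\cC^1$ with $\Saddle(F)\neq\emptyset$. Its saddle-point dynamics, denoted $\SD$, is
\begin{equation}\label{eq:sp}
  \dot x=-\nabla_xF(x,z),\qquad \dot z=\nabla_zF(x,z).
\end{equation}
The work~\cite{CGC} presents two families of stability criteria for~\eqref{eq:sp} and does not label any one of them as its main theorem. We therefore prove the leading result of each family.

The first is the strict convexity-concavity criterion, \cite[Proposition~4.1 and Corollary~4.2]{CGC}. We obtain it in Corollaries~\ref{cor:local} and~\ref{cor:global}, together with its convex-linear counterpart, \cite[Proposition~4.4 and Corollary~4.5]{CGC}. The second is the linearization criterion, \cite[Proposition~5.1]{CGC}, along with the general result behind it, \cite[Proposition~A.5]{CGC}. These are Corollary~\ref{cor:lin} and Proposition~\ref{pr:manifold}, respectively. We do not revisit the other criteria of that work.

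\section{Convergence analysis for convex-concave saddle functions}\label{sec:cc}

We first prove convergence under a condition on the zeros of the gap function. We then check that the hypotheses of~\cite{CGC} imply this condition.

\subsection{Stability under a condition on the gap}

Along any trajectory of~\eqref{eq:sp},
\begin{equation}\label{eq:Fdot}
  \frac{d}{dt}F=\norm{\nabla_zF}^2-\norm{\nabla_xF}^2 .
\end{equation}
The next result uses this identity to pass from the vanishing of one partial gradient to the vanishing of the other.

\begin{proposition}[Convergence to a saddle point via the gap function]\label{pr:gap}
Let $F$ be $\cC^1$ and convex-concave on $\cU=\cU_x\times\cU_z$. Let $w_*\in\cU$ be a saddle point and define the gap
\[
  G(x,z)=F(x,z_*)-F(x_*,z).
\]
Assume that one of the maps $\nabla_zF$, $\nabla_xF$ vanishes identically on $\{w\in\cU\mid G(w)=0\}$. Then every closed ball $B\subset\cU$ centered at $w_*$ is positively invariant under $\SD$, and every trajectory starting in $B$ converges to a saddle point.
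\end{proposition}

\begin{proof}
By convexity-concavity, any critical point $\bar w\in\cU$ of $F$ satisfies the saddle inequalities throughout $\cU$. Hence, along a trajectory in $\cU$, the tangent inequalities for convex and concave functions give
\begin{equation}\label{eq:fejer}
  \frac{d}{dt}\,\frac12\norm{w-\bar w}^2
  =(\bar x-x)^\top\nabla_xF(w)+(z-\bar z)^\top\nabla_zF(w)
  \le F(\bar x,z)-F(x,\bar z)\le0 .
\end{equation}
In particular, $V(w)=\frac12\norm{w-w_*}^2$ satisfies $\dot V\le-G\le0$, so $B$ is positively invariant.

Suppose the hypothesis holds for $\nabla_zF$, and fix a trajectory in $B$. For each integer $k\ge1$, the function $F+kV$ is bounded along the trajectory, so its time derivative is at least $-1/k$ at some time $t_k\ge0$. By~\eqref{eq:Fdot}, the point $w_k=w(t_k)$ satisfies
\begin{equation}\label{eq:key}
  \norm{\nabla_xF(w_k)}^2+k\,G(w_k)\le\norm{\nabla_zF(w_k)}^2+\frac1k .
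\end{equation}
Let $\bar w\in B$ be the limit of a subsequence of $(w_k)$. The right-hand side of~\eqref{eq:key} is bounded and $G\ge0$, so $G(\bar w)=0$. The hypothesis gives $\nabla_zF(\bar w)=0$, and then~\eqref{eq:key} gives $\nabla_xF(\bar w)=0$. Thus $\bar w$ is a saddle point, and $\norm{w(t)-\bar w}$ is nonincreasing by~\eqref{eq:fejer}. Its infimum is zero, so $w(t)\to\bar w$.

If the hypothesis holds for $\nabla_xF$, use $-F+kV$, which exchanges the two gradients in~\eqref{eq:key}.
\end{proof}

\subsection{Stability under strict convexity-concavity or convexity-linearity}

The criteria of~\cite{CGC} now follow by inspecting the zeros of $G$. The dynamics plays no further role.

\begin{corollary}[Local asymptotic stability of the set of saddle points]\label{cor:local}
Let $F$ be $\cC^1$ and assume one of the following:
\begin{enumerate}
\item[(i)] $F$ is locally strictly convex-concave on $\Saddle(F)$;
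\item[(ii)] $F$ is locally convex-concave on $\Saddle(F)$ and linear in $z$, and for each saddle point $(x_*,z_*)$ and all $x$ near $x_*$, the equality $F(x,z_*)=F(x_*,z_*)$ implies $(x,z_*)\in\Saddle(F)$.
\end{enumerate}
Then every isolated path connected component $\cS$ of $\Saddle(F)$ is pointwise asymptotically stable under $\SD$.
\end{corollary}

\begin{proof}
Given $w_*\in\cS$, choose a product of open balls $\cU\ni w_*$ on which the local hypotheses at $w_*$ hold and such that $\cU\cap\Saddle(F)\subset\cS$. Let $(x,z)\in\cU$ be a zero of $G$. Both inequalities in~\eqref{eq:saddle} are then equalities, so $x$ minimizes $F(\cdot,z_*)$ over $\cU_x$ and $z$ maximizes $F(x_*,\cdot)$ over $\cU_z$.

Under (i), if $F(\cdot,z_*)$ is strictly convex, then $x=x_*$ and $\nabla_zF(x,z)=\nabla_zF(x_*,z)=0$. If instead $F(x_*,\cdot)$ is strictly concave, then $z=z_*$ and $\nabla_xF(x,z)=\nabla_xF(x,z_*)=0$. Under (ii), $(x,z_*)$ is a saddle point and $\nabla_zF(x,z)=\nabla_zF(x,z_*)=0$. In each case, Proposition~\ref{pr:gap} shows that $w_*$ is stable and that nearby trajectories converge to points of $\cU\cap\Saddle(F)\subset\cS$.
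\end{proof}

\begin{corollary}[Global asymptotic stability of the set of saddle points]\label{cor:global}
Let $F$ be $\cC^1$. Assume either that $F$ is globally strictly convex-concave, or that it is globally convex-concave and linear in $z$ and the implication in Corollary~\ref{cor:local}(ii) holds for all $x\in\R^n$. Then $\Saddle(F)$ is globally pointwise asymptotically stable under $\SD$, and the distance to $\Saddle(F)$ is nonincreasing along trajectories.
\end{corollary}

\begin{proof}
Repeat the previous proof with $\cS=\Saddle(F)$ and $\cU=\R^n\times\R^m$, so that $B$ may have any radius. The last assertion follows from~\eqref{eq:fejer}.
\end{proof}

\begin{remark}[Relationship with earlier proofs: I]
Inequality~\eqref{eq:fejer} is classical. So is the final step of recentering the distance at $\bar w$, which is the Fej\'er--Opial argument~\cite{Opial} and is also used in~\cite{YM}. The simplification lies between these two steps. There, the proofs in~\cite{CGC,YM} invoke the LaSalle Invariance Principle and then study the trajectories contained in $\{\dot V=0\}$. That principle rests on the invariance of omega-limit sets, and hence on continuous dependence or on a compactness theorem for solutions. Proposition~\ref{pr:gap} involves only the given trajectory and one convergent sequence of points.

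In the convex-linear case, the proof in~\cite{CGC} also needs the convergence of an auxiliary gradient flow and a covering argument showing that $F$ is constant on $\cS$. Neither is needed here. Finally, the results that~\cite{CGC} quotes from~\cite{Khalil,BB03} are quoted for locally Lipschitz vector fields, whereas $\SD$ is only assumed continuous. The proof above applies to continuous $\SD$ as written.
\end{remark}

\section{Convergence analysis for general saddle functions}\label{sec:general}

We turn to the linearization criterion. Its proof does not use the saddle structure, so we state it for an arbitrary vector field. Compared with~\cite[Proposition~A.5]{CGC}, we ask for one derivative less. We also omit the hypothesis that the matrices $\tilde A$ are Hurwitz, which follows from~\eqref{eq:hyp}.

\begin{proposition}[Asymptotic stability of a manifold of equilibria for piecewise $\cC^1$ vector fields]\label{pr:manifold}
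Let $f:\R^n\to\R^n$ be piecewise $\cC^1$, and locally Lipschitz near a $p$-dimensional submanifold $\cE$ of equilibria. Assume that for each $x_*\in\cE$ there are an orthogonal matrix $Q$ and a matrix $P\succ0$ of size $n-p$ such that every $A\in\cA_f(x_*)$ satisfies
\begin{equation}\label{eq:hyp}
  Q^\top AQ=\begin{bmatrix}0&0\\0&\tilde A\end{bmatrix},
  \qquad \tilde A^\top P+P\tilde A\prec0 ,
\end{equation}
for some $\tilde A$ depending on $A$. Then $\cE$ is pointwise asymptotically stable under $\dot x=f(x)$, and nearby trajectories converge exponentially fast.
\end{proposition}

\begin{proof}
Fix $x_*\in\cE$ and define
\[
  \ip{a}{b}=a^\top Q\diag(I_p,P)\,Q^\top b,\qquad \Pi=Q\diag(0,I_{n-p})\,Q^\top .
\]
In this proof, the norm $|\cdot|$, balls, normal vectors, and the distance $d$ to $\cE$ all refer to this inner product. For it, $\Pi$ is an orthogonal projection with a $p$-dimensional kernel.

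Let $\cI=\{i\mid x_*\in\cl(\cD_i)\}$. For $i\in\cI$, the matrix $A_i=Df_i(x_*)$ belongs to $\cA_f(x_*)$, as one sees by approaching $x_*$ within $\cD_i$. Writing $h=Q(u;v)$, we have $\ip{h}{A_ih}=v^\top P\tilde A_iv$ and $|\Pi h|^2=v^\top Pv$. Since $\cI$ is finite, \eqref{eq:hyp} provides $c>0$ such that
\[
  \ip{h}{A_ih}\le-4c\,|\Pi h|^2\qquad\text{for all }h\in\R^n,\ i\in\cI .
\]

\emph{Step I: estimate along a segment.} We claim that, for each $\epsilon>0$, all $x,y$ in a small enough ball around $x_*$ satisfy
\begin{equation}\label{eq:secant}
  \ip{x-y}{f(x)-f(y)}\le-4c\,|\Pi(x-y)|^2+\epsilon\,|x-y|^2 .
\end{equation}
Choose the ball so that it misses $\cl(\cD_i)$ for $i\notin\cI$, and so that on it $f_i$ is defined and $|Df_i-A_i|\le\epsilon$ for $i\in\cI$. Put $h=x-y$ and $\varphi(s)=\ip{h}{f(y+sh)}$. Given $s\in[0,1)$, one of the finitely many sets $\cl(\cD_i)$, $i\in\cI$, contains $y+s_jh$ for a sequence $s_j\downarrow s$. Being closed, it also contains $y+sh$. Since $f=f_i$ at all these points,
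\[
  D_+\varphi(s)\le\ip{h}{Df_i(y+sh)h}\le-4c\,|\Pi h|^2+\epsilon\,|h|^2 .
\]
The mean value inequality, Lemma~\ref{le:dini}, now gives~\eqref{eq:secant}.

\emph{Step II: comparison with a nearest equilibrium.} Let $\gamma$ be a $\cC^1$ curve in $\cE$ with $\gamma(0)=x_*$. For $x=\gamma(s)$ and $y=x_*$, the left-hand side of~\eqref{eq:secant} is zero. Dividing by $s^2$ and letting first $s$ and then $\epsilon$ tend to zero, we get $\Pi\gamma'(0)=0$. The tangent space of $\cE$ at $x_*$ thus lies in $\ker\Pi$, and equals it because both have dimension $p$. Hence $\Pi\eta=\eta$ for every normal vector $\eta$ at $x_*$.

Since $\cE$ is locally closed and its normal spaces vary continuously, there is a closed ball $B'$ around $x_*$, of radius $2r>0$, such that $\cE\cap B'$ is compact and
\[
  |\Pi\eta|^2\ge\tfrac12|\eta|^2\qquad\text{for every $\eta$ normal to $\cE$ at a point of $B'$.}
\]
Shrinking $r$, we may assume that on $B'$ the map $f$ is $L$-Lipschitz and~\eqref{eq:secant} holds with $\epsilon=c$. Let $B$ be the concentric closed ball of radius $r$, and let $x\in B$. Points outside $B'$ are farther from $x$ than $x_*$ is, so $d(x)=|x-y|$ for some $y\in\cE\cap B'$. By minimality, $x-y$ is normal to $\cE$ at $y$. As $f(y)=0$, we obtain
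\begin{equation}\label{eq:two}
  \ip{x-y}{f(x)}\le-c\,d(x)^2,\qquad |f(x)|\le L\,d(x).
\end{equation}

\emph{Step III: length of trajectories.} Take a trajectory with $(1+L/c)\,|x(0)-x_*|<r$, and let $T\in(0,\infty]$ be the first time it reaches the boundary of $B$. Given $t<T$, let $y\in\cE$ be nearest to $x(t)$. Then
\[
  e^{2cs}d(x(s))^2\le e^{2cs}|x(s)-y|^2,
\]
with equality at $s=t$. By~\eqref{eq:two}, the right-hand side has nonpositive derivative at $s=t$, so the left-hand side has $D_+\le0$ there. Lemma~\ref{le:dini} yields $d(x(t))\le e^{-ct}d(x(0))$ on $[0,T)$. The second inequality in~\eqref{eq:two} then gives
\begin{equation}\label{eq:length}
  \int_t^T|\dot x(s)|\,ds\le\frac Lc\,e^{-ct}d(x(0))\le\frac Lc\,e^{-ct}\,|x(0)-x_*| .
\end{equation}
Taking $t=0$, we find $|x(s)-x_*|\le(1+L/c)\,|x(0)-x_*|<r$ for all $s<T$. Hence $T=\infty$ and $x_*$ is stable. By~\eqref{eq:length}, the trajectory converges exponentially to some $x_\infty\in B$. Finally, $d(x_\infty)=0$ and this distance is attained, so $x_\infty\in\cE$.
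\end{proof}

Saddle points are equilibria of $\SD$, so the choice $f=\SD$ gives the following result, which contains~\cite[Proposition~5.1]{CGC}.

\begin{corollary}[Local asymptotic stability of a manifold of saddle points]\label{cor:lin}
Let $\cS\subset\Saddle(F)$ be a $p$-dimensional submanifold. Assume that $\SD$ is piecewise $\cC^1$ and locally Lipschitz near $\cS$. Assume also that, at each point of $\cS$, its limiting Jacobians satisfy~\eqref{eq:hyp} for a common orthogonal $Q$ and a common $P\succ0$ of size $n+m-p$. Then $\cS$ is pointwise asymptotically stable under $\SD$, with exponential convergence.
\end{corollary}

\begin{remark}[Relationship with earlier proofs: II]
The proofs in~\cite{CGC,PSZ} write $\cE$ as a graph, change variables to flatten it, bound the remainders of the transformed system, and estimate the two groups of variables separately. Here the inequalities~\eqref{eq:two} take the place of this construction. The single bound~\eqref{eq:length} then gives stability, convergence to a point, and the rate. Nearest points need not be unique, and we use neither a tubular neighborhood nor the generalized gradient of $d$.
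\end{remark}

The segment in Step~I may cross several patches. The next example shows why an estimate confined to one patch is not enough.

\begin{example}[A patch boundary tangent to the manifold of equilibria]
For $\kappa>0$, consider on $\R^2$ the piecewise polynomial vector field
\[
  f(u,v)=\bigl(0,\,-v-\kappa\max\{v-u^2,0\}\bigr),\qquad \cE=\{v=0\}.
\]
Its limiting Jacobians are $\diag(0,-1)$ and $\diag(0,-1-\kappa)$ at the origin, and $\diag(0,-1)$ elsewhere on $\cE$. Thus~\eqref{eq:hyp} holds with $Q=I$ and $P=1$. On the patch $\{v>u^2\}$, the remainder after linearizing at the origin is $(0,\kappa u^2)$. At the points $v=2u^2>0$ of this patch, its norm is $\kappa|v|/2$.

Step~II of the proof of~\cite[Proposition~A.5]{CGC} asserts that each such remainder is at most $M|v|$, where $M$ can be made arbitrarily small by shrinking the neighborhood of the origin. This fails in the present example. The statement of that proposition is nevertheless correct, by Proposition~\ref{pr:manifold}.
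\end{example}

\section{Conclusions}\label{sec:conclusions}

We have given elementary proofs of the strict convexity-concavity, convexity-linearity, and linearization criteria of~\cite{CGC}. The first two follow from the boundedness of $F+kV$ along a trajectory. The third follows from a mean value inequality applied between a point and a nearest equilibrium. A natural next question is whether the first argument extends to projected saddle-point dynamics, where the discontinuity of the vector field complicates the passage to the limit in~\eqref{eq:key}.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{proposition}{0}

For completeness, we prove the classical inequality used in Section~\ref{sec:general}.

\begin{lemma}[Mean value inequality for Dini derivatives]\label{le:dini}
If $\varphi:[a,b]\to\R$ is continuous and $D_+\varphi\le M$ on $[a,b)$, then $\varphi(b)-\varphi(a)\le M(b-a)$.
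\end{lemma}

\begin{proof}
For $M'>M$, the function $\psi(s)=\varphi(s)-M's$ attains its minimum on $[a,b]$. No $s<b$ is a minimizer, because $D_+\psi(s)<0$. Hence $\psi(b)\le\psi(a)$. Now let $M'\downarrow M$.
\end{proof}

The last example shows that the local results, here and in~\cite{CGC}, cannot be strengthened to stability in terms of neighborhoods of uniform width.

\begin{example}[Nonuniform stability of a noncompact set of saddle points]\label{ex:tube}
Let $F(x,z)=x^2-x^4z^2$ on $\R\times\R$. Then $\Saddle(F)=\{0\}\times\R$, and the hypotheses of Corollaries~\ref{cor:local}(i) and~\ref{cor:lin} hold. The dynamics is $\dot x=-2x+4x^3z^2$, $\dot z=-2x^4z$. Given $\delta\in(0,1)$, start at $(\delta,z_0)$, with $z_0>0$ so large that $4\delta^3e^{-4}z_0^2\ge3$. While $t\le1$ and $\delta\le x\le1$, we have $z\ge e^{-2}z_0$ and hence $\dot x\ge1$. The trajectory therefore starts at distance $\delta$ from $\Saddle(F)$ and reaches distance $1$.
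\end{example}

\end{document}
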